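# Screening Sellers by Their Opportunity Costs: Minimax Regret for Recommendation with Informed Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that learns about $m$ products only by trying them has worst-case regret of order $\sqrt{mT}$ over $T\ge m$ rounds. In a two-sided market, however, the sellers (or "arms") may know their own quality, and their time has an opportunity cost. We show that $m$ is then replaced by the *capacity* of the market. This is the smallest $h$ such that at most $h$ arms can cover their cost from a $1/h$ share of the traffic.

Suppose that each arm privately knows its mean reward and its cost per round, which is at most half the value of a pull, and sees only its own dealings with the platform. Given an upper bound $H$ on the capacity, and excluding one knife-edge cost, we construct a policy with regret $O(\sqrt{HT}\ln^{3/2}(mT))$. It uses no payments and no prior. The bound holds for all seller behavior that survives iterated strict dominance, and hence in every Bayes–Nash equilibrium. Conversely, for every cost profile, every mechanism has worst-case equilibrium regret $\Omega(\min\{T,\sqrt{hT}\})$.

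We also find the minimax rate, up to logarithmic factors, when arms know their means only approximately and when their idle time counts as a loss.

## 1 Introduction

An online marketplace has to find out which of its sellers are good. In the multi-armed bandit model, the platform (the *designer*) can do this only by sending users (*agents*) to sellers (*arms*). With $m$ arms and $T$ agents, its worst-case regret is $\Omega(\min\{T,\sqrt{mT}\})$ [2]. When the catalog is as large as the audience, regret is linear.

Dai, Xu, Qi and Jordan [9] study recommendation in two-sided markets where agents have opportunity costs and arms are passive. For private costs they state a regret bound of order $\sqrt{T\ln m}$, which would make the size of the catalog almost irrelevant. That bound cannot hold in their model. When all agents follow the recommendations, their protocol is an ordinary bandit problem, so the lower bound above applies. (Their proof treats importance-weighted loss estimates as lying in $[0,1]$.)

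This paper shows that a logarithmic dependence on $m$ can be attained once the other side of the market has opportunity costs too. A driver who stays logged in gives up other work, and often knows roughly how customers will rate her. The designer can ask a seller who claims high quality to spend some idle time on duty before being tried. A seller who expects to fail the trial will not wait, unless her time is very cheap.

Let a pull be worth $1$ to an arm, and let $\kappa_i\le 1/2$ be arm $i$'s cost per round on duty. The *capacity* of the market is

$$h=\min\big\{H\in\mathbb N:\ \text{at most } H \text{ arms have } \kappa_i\le 1/H\big\}.\tag{1}$$

Suppose that arms know their own means and the designer knows $h\le T$, but not the individual costs. We prove that the optimal regret is $\sqrt{hT}$, up to factors logarithmic in $mT$. If all costs exceed a positive constant, then $h=O(1)$, and regret of order about $\sqrt T$ is possible even with $T^{10}$ arms. If all costs are zero, then $h=m$, and the arms' knowledge does not improve the worst-case rate.

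The construction must overcome three obstacles.

1. All arms value exposure equally, so an auction paid in waiting time selects for low cost, not for quality.
2. Tests of quality are noisy. Competing arms may inflate their claims until they sometimes fail, and a designer that discards failed arms then risks losing the best one.
3. Arms with very low costs will make false claims just to collect the pulls of a test.

### 1.1 Related Work

**Incentivized Exploration.** Kremer et al. [15], Che and Hörner [8], Mansour et al. [17] and Sellke and Slivkins [21] study how to persuade agents to explore passive arms. The market in [9] belongs to this line. We borrow its opportunity-cost constraint and the idea of hiding exploration among good recommendations. We use none of its theorems.

**Strategic Arms.** The closest work is by Kleine Buening et al. [14]. Their arms maximize exposure and have private information about their expected rewards, and the designer tests reports against observed rewards. They prove regret $\tilde O(m^{5/2}\sqrt T)$ in every Nash equilibrium, assuming a constant gap and no under-reporting. Their expected rewards may change over time, which ours may not, and their arms have no costs. Our sequential test is of the same kind as theirs.

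In [7, 10, 5], arms control how much reward they pass on, which gives them a means of payment. The idea of buying honest reports with extra pulls appears in Braverman et al. [7]. In [12, 16], contributors pay a one-time cost to create an arm. To our knowledge, the best guarantee previously available in exact equilibrium for our model is of order $\sqrt{mT}$, obtained by ignoring the arms.

**Ordeals and Verification.** Screening by wasteful effort goes back to Nichols and Zeckhauser [19]; see also [13]. Bates et al. [3] use the cost of a statistical trial to deter a single applicant who expects to fail it. Ben-Porath et al. [4] and Fotakis et al. [11] allocate without money by verifying a few reports exactly. Here verification is noisy, and its samples are the very good being allocated.

**Robust Implementation.** We smooth the choice among claims with noise, following McSherry and Talwar [18] and [11]. Making incentives strict through a rare auxiliary mechanism is an idea of Abreu and Matsushima [1] and Nissim et al. [20]. Removing lies one message at a time also comes from [1]. Our solution concept is in the spirit of Bergemann and Morris [6].

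### 1.2 Our Contributions

In the upper bounds, the designer can commit. It knows $T$, a bound $H\ge h$, and a bound $\sigma$ on the arms' errors about their own means. Arms do not observe rewards or one another.

- **Incentives without beliefs.** Under our screening recommendation policy (SRP), iterated strict dominance forces every arm to report its quality accurately. No prior is needed (Theorem 1).
- **Regret governed by capacity.** For $\sigma=0$, SRP has regret $O(\sqrt{HT}\ln^{3/2}(mT))$. If the best arm leads by $\Delta$, it has regret $O(H\ln^3(mT)/\Delta)$ (Theorem 2).
- **Incentives on both sides.** Given a known good arm and small $\sigma$, a longer warm start makes SRP incentive compatible for agents who see neither the history nor the identity of the arm (Theorem 3).
- **Optimality.** Every cost profile forces worst-case regret $\Omega(\min\{T,\sqrt{hT}\})$, even when the costs and the prior are public (Theorem 4). If the arms' waiting costs enter the loss with weight $\alpha\in[0,1]$, the minimax loss is, up to logarithmic factors (Theorem 5),

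$$\Phi=\min\Big\{T,\ \sqrt{mT},\ \sqrt{HT}+\sigma T+(\alpha HT^2)^{1/3}\Big\}.\tag{2}$$

Section 2 gives the model. Section 3 presents SRP and its guarantees. Section 4 gives the lower bounds, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model

### 2.1 Interaction Protocol

There are $m\ge3$ arms and $T\ge4$ rounds. In round $t$, the designer recommends an arm $I_t$ to a new agent, or recommends nothing, written $I_t=0$. Pulls of arm $i$ give independent rewards $X_{i,t}\in[0,1]$ from a fixed distribution with mean $\mu_i$. We set $\mu_0=0$ and $\mu^*=\max_i\mu_i$. Agents follow the recommendations; Section 3.4 gives conditions under which they want to.

The designer commits to a *mechanism*, which may use two further instruments.

- It can exchange finitely many private messages, from finite sets, with each arm.
- In each round it can ask arms other than $I_t$, one after another, to *wait*, that is, to be on duty without a customer. Each arm agrees or refuses, and a reply binds it for that round only.

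There are no payments. An arm's *view* consists of its own messages, requests and pulls. It does not see rewards or other arms.

### 2.2 Arm's Incentive

Arm $i$ has a cost $\kappa_i\in[0,1/2]$ and maximizes the expectation of

$$(1-\kappa_i)\cdot\#\{\text{pulls of } i\}-\kappa_i\cdot\#\{\text{rounds in which } i \text{ waits}\}.$$

A pull is always profitable, so we do not model the option to refuse one. The arm also has an estimate $s_i\in[0,1]$ of its mean. Its private *type* is $(s_i,\kappa_i)$.

A *market* specifies the types and reward distributions of all arms. Its capacity (1) satisfies $3\le h\le m$. For an integer $H\ge3$ and $\sigma\in[0,1]$, let $\mathcal M(H,\sigma)$ be the class of markets in which

$$h\le H,\qquad |s_i-\mu_i|\le\sigma\quad\text{and}\quad\kappa_i\ne1/H\quad\text{for all } i.$$

The last condition only removes an exact indifference. We call arm $i$ *cheap* if $\kappa_i<1/H$. A market in $\mathcal M(H,\sigma)$ has at most $H$ cheap arms. The class is common knowledge.

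### 2.3 Solution Concept

A *plan* is a pure strategy of an arm. Begin with all plans for every type, and repeat the following step. Delete a plan for a type if some other plan gives that type strictly higher expected utility in every market of the class consistent with the type, against all remaining plans of the other arms. Plans that are never deleted are called *rationalizable*.

For any finitely supported prior on the class, the game is finite and has a Bayes–Nash equilibrium. By induction on the deletion steps, every such equilibrium uses only rationalizable plans. Rationalizable plans therefore exist, and a guarantee for all of them covers all equilibria, however the types are correlated.

### 2.4 Designer's Objective

The regret and the waiting cost are

$$R_T=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{I_t}),\qquad S_T=\mathbb E\sum_{i=1}^m\kappa_i\cdot\#\{\text{rounds in which } i \text{ waits}\}.$$

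The designer minimizes $R_T+\alpha S_T$ for a given $\alpha\in[0,1]$. The usual bandit objective is $\alpha=0$. Throughout, $C$ denotes a universal constant that may change from line to line.

## 3 Optimal Policy Under Private Opportunity Costs of Arms

### 3.1 Screening Recommendation Policy

Let $K=10^4$ and $L=4\ln(mT)$. Besides $m,T,H$ and $\sigma$, SRP takes two integer inputs: a warm-start length $T_0\ge KH$ and a sample cap $\bar n\ge1$. If $T<2T_0$, it recommends arm 1 throughout.

**Epochs.** Otherwise, let $J=\lfloor\log_2(T/T_0)\rfloor$. Epoch 0 consists of the first $T_0$ rounds. They all go to arm 1, which counts as the winner of that epoch. Epoch $\ell<J$ ends at round $2^\ell T_0$, and epoch $J$ ends at round $T$. The epoch lengths $D_\ell$ satisfy $D_\ell\ge T_0$ and $D_{\ell+1}\le6D_\ell$.

The winner of epoch $\ell-1$, if there is one, is the *incumbent* of epoch $\ell$. Define $r(k)=\sqrt{L/k}+\sigma$ and

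$$n_\ell=\min\Big\{\bar n,\Big\lfloor \frac{D_\ell}{KH}\Big\rfloor\Big\},\qquad W_\ell=Hn_\ell,\qquad w_\ell=r(n_\ell),\qquad \epsilon_\ell=Kw_\ell .$$

We drop the index $\ell$ when the epoch is clear.

**Claims and tests.** Before round 1, each arm submits one *claim* $b_{i,\ell}\in\{0,1/T,\dots,1\}$ for every epoch $\ell\ge1$.

A *trial at bar $q$* collects up to $n$ rewards of an arm. It stops and *fails* at the first $k\le n$ at which the running mean satisfies $\bar X_k<q-6r(k)$. A *test* is a trial whose bar is the arm's claim $b$. It assigns one of three grades:

- *rejected*, if the trial fails;
- *confirmed*, if it does not fail and $|\bar X_n-b|\le2w$;
- *doubtful*, otherwise.

**Invitations.** An *invitation* to epoch $\ell$ asks an arm to wait in each of the last $W_\ell$ rounds of epoch $\ell-1$. The arm *accepts* if it waits in all of them.

The incumbent is being pulled during those rounds, so it receives no requests and counts as accepting. Its test, if any, reads its rewards from the last $n_\ell$ of those rounds. Tests of other arms use the first rounds of epoch $\ell$.

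> **Algorithm 1: a regular epoch of SRP**
>
> **Step 1 (Invitation).** Give arm $i$ the priority $p_i=b_i+\xi_i$, where the $\xi_i$ are independent with density $e^{-|x|/\epsilon}/(2\epsilon)$. Invite the arm with the highest priority, called the *leader*. Also invite the runner-up if its priority is within $\epsilon$ of the leader's. The two invitations look the same.
>
> **Step 2 (Verification).** Test the leader if it accepted. If it is doubtful, lower its priority by $\epsilon$. The arm that now has the highest priority is the *candidate*, and that priority is the *level* $z$. If the candidate is the runner-up and it accepted, test it. The candidate *wins* if it was tested and not rejected. Otherwise nobody wins.
>
> **Step 3 (Side offers).** Draw $\zeta$ uniformly from $\{1,\dots,\lceil D/2\rceil\}$. After $2n+\zeta$ rounds of the epoch, run $n$ cycles of $2H$ rounds. Every untested arm $i$ may take a trial at bar $z-\xi_i$, one pull per cycle, at a price of $H-1$ rounds of waiting per pull.
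>
> At the start of each cycle, make this offer in index order to the arms with unfinished trials, and stop once $H$ have begun to wait. Those that finish waiting are pulled in the second half of the cycle. An arm that refuses a request in this step gets no further offers in the epoch.
>
> **Step 4 (Exploitation).** Give all other rounds to the winner. If there is none, recommend nothing in them.

Since $n_\ell\le W_\ell\le D_\ell/K$ and $W_{\ell+1}\le6D_\ell/K$, Step 3 ends before the next invitations begin.

Each epoch $\ell\ge1$ is regular, except that independently and in secret it is replaced by one of the following.

**Audit, with probability $1/T$.** One uniformly random arm is invited, and is tested if it accepts. It wins surely if confirmed, with probability $1/2$ if doubtful, and not otherwise. Step 4 follows, with no side offers.

**Decoy, with probability $(mT)^{-4}$.** Fix an arm $i$ and whether it is the incumbent. For given claims, rewards, random draws and plans of the other arms, a regular or audit epoch determines $i$'s requests, its pulls and whether it wins, as a function of its own replies. Call such a function a *script*. There are finitely many scripts. In a decoy epoch, the designer picks an arm and one of its scripts uniformly at random. It follows that script and leaves all other arms idle.

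### 3.2 Incentive Guarantee

The *honest* claim $b_i^\circ$ is a grid point nearest to $s_i$. A claim for epoch $\ell$ is *accurate* if it is within $4w_\ell$ of $b_i^\circ$.

A plan is *standard in epoch $\ell$* if its claim for that epoch is accurate and, at every view it can reach in that epoch,

- it agrees to the requests of an invitation, and
- it agrees to the requests of a side offer exactly when the arm is cheap.

**Theorem 1.** *For the class $\mathcal M(H,\sigma)$ and any inputs $T_0\ge KH$ and $\bar n\ge1$, every rationalizable plan under SRP is standard in every epoch.*

The noise makes small exaggerations nearly worthless. A moderate exaggeration makes the leader doubtful, and it then loses to any close runner-up. If no rival is close, it still wins, so this penalty never hands the market to a much worse arm.

A large exaggeration earns only the pulls of a failed test. These do not repay the wait unless the arm is cheap, and a cheap arm can obtain as many pulls through side offers.

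Audits make these preferences strict. Decoys give every reachable view positive probability, which rules out threats that an arm never expects to carry out.

### 3.3 Regret Analysis

**Theorem 2.** *Run SRP with $T_0=KH$. In every market in $\mathcal M(H,\sigma)$ and for every profile of rationalizable plans,*

$$R_T\le C\Big[L^{3/2}\Big(\sqrt{HT}+\frac{T}{\sqrt{\bar n}}\Big)+L\sigma T\Big],\qquad S_T\le2\min\Big\{\frac TK,\ H\bar n\log_2T\Big\}.$$

*In particular, if $\sigma=0$ and $\bar n=T$, then $R_T\le CL^{3/2}\sqrt{HT}$. If, in addition, the best mean exceeds all the others by at least $\Delta>0$, then $R_T\le CHL^3/\Delta$.*

The number of arms enters only through $L$. For example, if all costs are at least $\kappa>0$, we can take $H=\lfloor1/\kappa\rfloor+1$. With $\sigma=0$ and $\bar n=T$, the regret is then $O(L^{3/2}\sqrt{T/\kappa})$.

### 3.4 Agent's Incentive

As in [9], let agent $t$ have an opportunity cost $c_t$. She knows the policy and the round, but is shown neither the history nor the identity of the arm. She is willing to follow a recommendation if

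$$\mathbb E[X_{I_t,t}\mid I_t\ne0]\ge c_t.\tag{3}$$

**Theorem 3.** *There is a universal constant $C_1$ with the following property. Suppose that $c_t\le c_*$ for all $t$, that $\mu_1\ge c_*+\lambda$ for a known $\lambda\in(0,1]$, and that $\sigma\le\lambda/(C_1L)$. Run SRP with $\bar n=T$ and $T_0=\lceil C_1HL^3/\lambda^2\rceil$. In every such market in $\mathcal M(H,\sigma)$ and for every profile of rationalizable plans, (3) holds in every round, and*

$$R_T\le C\big(HL^3/\lambda^2+L^{3/2}\sqrt{HT}+L\sigma T\big).$$

Because (3) holds market by market, it holds under any belief of the agent that is supported on such markets.

## 4 Lower Bounds and the Minimax Rate

A low-quality arm can imitate a high-quality one until the designer has enough samples to tell them apart. The designer must therefore either keep high-quality arms waiting or give low-quality arms exposure. Both options cause regret.

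**Theorem 4.** *Fix any costs $\kappa_1,\dots,\kappa_m\in[0,1/2]$, with capacity $h$. There is a finitely supported prior, with independent means and Bernoulli rewards, for which the following holds. Even if the costs and the prior are public and each arm knows its mean exactly, every Bayes–Nash equilibrium of every mechanism has expected regret at least $\min\{T,\sqrt{hT}\}/C$.*

Define the minimax loss by

$$R^\dagger_T=\inf_{\text{mechanisms}}\ \sup_{\text{markets in }\mathcal M(H,\sigma)}\ \sup_{\text{rationalizable plans}}(R_T+\alpha S_T).$$

**Theorem 5.** *For all $3\le H\le m$, $T\ge4$ and $\sigma,\alpha\in[0,1]$, with $\Phi$ as in (2),*

$$\Phi/C\le R_T^\dagger\le C\,\Phi\ln^{3/2}(mT).$$

Thus both ingredients are needed. Without costs ($H=m$), or without self-knowledge ($\sigma$ constant), the classical rate returns. When waiting counts in full ($\alpha=1$), $\sigma=0$ and $H\le T$, the rate is $\min\{\sqrt{mT},H^{1/3}T^{2/3}\}$. Screening then improves the rate once $m$ is much larger than $H^{2/3}T^{1/3}$.

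## 5 Discussion

When sellers know their quality and value their time, the cost of learning depends on how many sellers the market can support. It depends at most polylogarithmically on how many are listed.

The results concern rates, and we have not optimized the large constants in SRP. With $\bar n=T$, the policy may spend a constant fraction of the sellers' revenue on waiting. Theorem 5 quantifies the price of avoiding this.

The main open question is whether the rate $\sqrt{hT}$ can be reached without an upper bound on $h$. Estimating $h$ from the demand for side offers is natural, but a mediocre arm may gain by making the market look crowded. We also do not treat collusion among arms, public reward histories, or rewards that depend on the agent's context.

## Appendix A: Technical Proofs

### A.1 Preliminaries

For each arm and epoch, draw a *tape* of $n$ independent rewards in advance. An arm has at most one trial per epoch, and whether the trial takes place does not depend on the rewards it would read. No other rewards are used by SRP or seen by an arm. We may therefore assume that every trial reads the corresponding tape.

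Let $N_i(q)\le n$ be the length of a trial of arm $i$ at bar $q$. It is nonincreasing in $q$. A claim and a tape determine a grade, whether or not the test is run. Ties involving priorities have probability zero and are ignored.

Call a tape *clean* if $|\bar X_k-\mu_i|\le\sqrt{L/k}$ for all $k\le n$. By Hoeffding's inequality, a tape is not clean with probability at most $2T(mT)^{-8}$.

**Lemma 1.** *On a clean tape:*

1. *the honest claim is confirmed;*
2. *an accurate claim is not rejected;*
3. *an inaccurate claim is not confirmed;*
4. *a claim above $b_i^\circ+8w$ is rejected.*

*Proof.* We have $|b_i^\circ-\mu_i|\le\sigma+1/T\le w$, and hence $|\bar X_n-b_i^\circ|\le2w$. If $b$ is accurate, then for all $k\le n$,

$$\bar X_k\ge\mu_i-r(k)\ge b-5w-r(k)\ge b-6r(k).$$

This gives parts 1 and 2. If $|b-b_i^\circ|>4w$, then $|\bar X_n-b|>2w$, which gives part 3. If $b>b_i^\circ+8w$, then $\bar X_n<b-6w$, which gives part 4. ∎

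### A.2 Proof of Theorem 1

The main step concerns a single epoch. It makes no assumption about the rivals' claims in that epoch or their replies to its invitations.

**Lemma 2.** *Fix a market in $\mathcal M(H,\sigma)$, an epoch $\ell\ge1$ and an arm $i$. Suppose that all arms reply in the standard way to side offers in epoch $\ell$ and are standard in all later epochs. Fix all claims except $b_{i,\ell}$, the history before the invitations to epoch $\ell$, and whether each rival would accept an invitation. Then, in expected utility for arm $i$:*

*(a) if its claim is accurate and it is not the incumbent, accepting is strictly better than not accepting;*

*(b) claiming honestly and accepting is strictly better than any inaccurate claim with any reply.*

*Proof.* Write $\kappa=\kappa_i$, $v=(1-\kappa)D\ge D/2$ and $\beta=16D/K$. Let $V$ be arm $i$'s utility from epochs $\ell,\dots,J$, including their invitations. Abandoning an invitation has the same effect as refusing it at once and costs at least as much. We therefore consider only outright refusal.

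Use the same tapes and random draws for the two choices being compared. Let $\mathcal E$ be the event that $i$'s tape for epoch $\ell$ is clean and that no epoch from $\ell$ on is a decoy. Then $\mathbb P(\mathcal E^c)\le2T(mT)^{-4}$. Utilities differ by at most $2T$, so $\mathcal E^c$ changes any comparison by less than $1/(mT)$.

We show that, on $\mathcal E$, audits give the preferred choice an advantage of more than $1/(mT)$, and regular epochs give it no disadvantage.

**Later epochs.** Fix the draws of all later epochs. Let $\Gamma(j)$ be $i$'s utility from them when arm $j$ wins epoch $\ell$, where $j=0$ means that nobody wins.

All invitations to epoch $\ell+1$ are accepted. Hence its tests, level, side offers and winner do not depend on $j$, and neither do the epochs after it. The incumbent affects only two things: it does not pay for an invitation, and its test uses no rounds of epoch $\ell+1$. Therefore

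$$0\le\Gamma(j)-\Gamma(0)\le n_{\ell+1}\quad(j\ne i),\qquad -n_{\ell+1}\le\Gamma(i)-\Gamma(0)\le W_{\ell+1}.\tag{4}$$

In particular, any two values of $\Gamma$ differ by at most $12D/K$. If $\ell=J$, then $\Gamma\equiv0$.

**Audits.** If another arm is audited, $i$'s choice is irrelevant. If $i$ is audited, then $|V-\Gamma(0)-v\mathbf 1\{i\text{ wins}\}|\le\beta$.

By Lemma 1, in both (a) and (b) the preferred choice raises the winning probability by at least $1/2$. It therefore gains at least $v/2-2\beta\ge D/5$. The probability that $\mathcal E$ holds and $i$ is audited is at least $1/(2mT)$. Since $D\ge K$, the resulting advantage exceeds $1/(mT)$.

**Outcomes of a regular epoch.** Fix all draws except $\xi_i$, and let $p=b+\xi_i$ be $i$'s priority when it claims $b$. Let $Q>Q'$ be the two highest rival priorities, and put $A=\max\{Q',Q-\epsilon\}$. Arm $i$ is invited exactly when $p>A$.

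All values $p<A$ lead to the same winner $j^-\ne i$, possibly nobody, and the same level $Z$. Here $Z=A$ if the top rival accepts and is doubtful, and $Z=Q$ otherwise. In either case $Q-\epsilon\le Z\le Q$. For every $p$, the actual level satisfies $z\ge Z$.

If $i$ accepts, Step 2 gives

$$\begin{aligned}&\text{a confirmed claim wins exactly when } p>Z,\\ &\text{a doubtful claim wins exactly when } p\in(Z,Q)\cup(Q+\epsilon,\infty).\end{aligned}\tag{5}$$

Only cheap arms take side offers, and there are at most $H$ of them. Each untested cheap arm therefore completes its trial. For arm $i$, a completed offer is worth $1-\kappa H$. Define the baseline

$$B=(1-\kappa H)_+\,N_i(Z-\xi_i)+\Gamma(j^-),$$

which does not depend on $i$'s choice. We need four facts.

*(F1) If $p<Q-\epsilon$, then $V=B$.* In this case $i$ is not invited.

*(F2) Always, $|V-B-v\mathbf 1\{i\text{ wins}\}|\le\beta$.* If $i$ does not win, its utility from the epoch lies in $[-W,n]$. If it wins, rivals take at most $n$ test pulls and $W$ side pulls, so its utility from the epoch lies in $[v-n-2W,v]$. The first term of $B$ lies in $[0,n]$. Now use $n\le W\le D/K$ and (4).

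*(F3) If $i$ refuses, or its grade is rejected, then $V\le B$.* In these cases the winner is $j^-$ or nobody. By (4), the later epochs give $i$ at most $\Gamma(j^-)$.

If $i$ is untested, it earns at most $(1-\kappa H)_+N_i(z-\xi_i)$ in the epoch, and $z\ge Z$. If it is tested, it is the candidate and $p=z\ge Z$, so $b\ge Z-\xi_i$. It then earns $0$ if it is the incumbent, and otherwise

$$(1-\kappa)N_i(b)-\kappa Hn\le(1-\kappa H)N_i(b)\le(1-\kappa H)_+N_i(Z-\xi_i).$$

*(F4) Among outcomes in which $i$ wins as the leader, $V$ is a nondecreasing function of $z$.* No rival is tested, and each cheap rival $j$ takes $N_j(z-\xi_j)$ pulls.

Finally, the density of $\xi_i$ changes by a factor of at most $e^k$ over a distance $k\epsilon$. So if intervals $I$ and $I'$ lie in a common interval of length $k\epsilon$, then

$$\mathbb P(\xi_i\in I)\le e^k\,\frac{|I|}{|I'|}\,\mathbb P(\xi_i\in I').\tag{6}$$

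Probabilities and expectations below are over $\xi_i$.

**Part (a).** Let the claim be accurate and let $i$ accept. By Lemma 1, (5), (F1) and (F2),

$$V\ge B+(v-\beta)\mathbf 1\{p>Q+\epsilon\}-\beta\mathbf 1\{|p-Q|\le\epsilon\}.$$

By (6), $\mathbb P(|p-Q|\le\epsilon)\le2e^3\,\mathbb P(p>Q+\epsilon)$. Since $v-\beta\ge2e^3\beta$, we obtain

$$\mathbb EV\ge\mathbb EB.\tag{7}$$

This also holds if $i$ is the incumbent. By (F3), refusing gives at most $\mathbb EB$.

**Part (b).** Let $b$ be inaccurate, so that it is not confirmed. If $i$ refuses or its grade is rejected, apply (F3) to $b$ and (7) to the honest claim. It remains to treat a doubtful claim followed by acceptance.

Let $V^\circ$ be the utility from claiming honestly and accepting. Put $x=b_i^\circ+\xi_i$ and $d=b-b_i^\circ$, so that $p=x+d$. By Lemma 1, $d\le8\epsilon/K$.

Let $F$ be the event that the honest claim wins and $b$ does not. By (5), the reverse can happen only on $G=\{x\le Z<p\}$. Also let $E_1=\{|p-Q|\le\epsilon\}$ and $E_2=\{Q-\epsilon\le x\le Q\}$. We claim that

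$$V^\circ-V\ge v\mathbf 1_F-v\mathbf 1_G-2\beta\,\mathbf 1_{F\cup E_1\cup E_2}.\tag{8}$$

On $F\cup E_1\cup E_2$, this follows from (F2). Outside that event there are two cases.

- If $p>Q+\epsilon$, both claims win as the leader, at levels $x$ and $p-\epsilon\le x$ respectively. Then $V^\circ\ge V$ by (F4).
- If $p<Q-\epsilon$, then $b$ does not win. Since $F$ does not occur, the honest claim does not win either, so $x\le Q$. Since $E_2$ does not occur, $x<Q-\epsilon$. Then $V^\circ=V=B$ by (F1).

This proves (8).

By (5), $F$ contains $\{Q+\epsilon/2<p<Q+\epsilon\}$. Hence (6) gives

$$\mathbb P(E_1)\le4e^2\,\mathbb P(F),\qquad\mathbb P(G)\le\frac{16e^2}{K}\,\mathbb P(F).$$

If $d\ge-2\epsilon$, that subset of $F$ is an interval of values of $x$, of length $\epsilon/2$, inside $(Q,Q+3\epsilon)$. If $d<-2\epsilon$, then $F$ contains $\{Q<x<Q+\epsilon\}$. In both cases $\mathbb P(E_2)\le2e^4\,\mathbb P(F)$.

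Taking expectations in (8), with $K=10^4$,

$$\mathbb E[V^\circ-V]\ge\mathbb P(F)\Big[v\Big(1-\frac{16e^2}K\Big)-2\beta(1+4e^2+2e^4)\Big]\ge\mathbb P(F)\,(0.49-0.45)\,D\ge0 .$$

Together with the advantage from audits, this proves the lemma. ∎

*Proof of Theorem 1.* Any view that a plan can reach is produced by some sequence of scripts. With positive probability, the epochs are decoys that follow exactly those scripts. Thus every reachable view has positive probability in every market, against all plans of the other arms.

We use backward induction on $\ell$. Suppose that all remaining plans are standard in the epochs after $\ell$. This is vacuous for $\ell=J$. We perform two deletion steps.

**Side offers.** Let $\pi$ be a remaining plan that makes a nonstandard reply to a side offer of epoch $\ell$ at some reachable view. Let $\pi'$ make the same claims, follow $\pi$ until Step 3 of that epoch, and be standard from then on.

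The winner of epoch $\ell$ is the same under both plans, and hence so is the expected utility from later epochs. The two runs coincide until the first nonstandard reply. From that point on:

- A cheap arm following $\pi$ has refused and earns nothing more in the epoch. Under $\pi'$ it earns at least $1-\kappa_iH>0$.
- Any other arm following $\pi$ has begun to wait. Each offer that it begins yields at most $\max\{1-\kappa_iH,-\kappa_i\}<0$. Under $\pi'$ it earns $0$.

A nonstandard reply occurs with positive probability. So $\pi'$ is strictly better, and $\pi$ is deleted.

**Claims and invitations.** The hypothesis of Lemma 2 now holds for all remaining plans.

Suppose that a plan makes an inaccurate claim for epoch $\ell$. Replace that claim by the honest one, keep the other claims and all earlier replies, and reply in the standard way from the invitation on. The claim is not used before the invitations to epoch $\ell$, so the earlier history has the same law. By Lemma 2(b), the new plan is strictly better after every such history.

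Suppose instead that the claim is accurate, but the plan fails to accept the invitation at some reachable view. Make it reply in the standard way from that epoch's invitation on. By Lemma 2(a), this is never worse, and it is strictly better after a set of histories of positive probability.

Both kinds of plan are deleted, so all remaining plans are standard in epoch $\ell$. ∎

### A.3 Proof of Theorem 2

By Theorem 1, all plans are standard. We first bound the regret of a single round $t$ in an epoch $\ell\ge1$, for any $T_0\ge KH$. Write $\Delta_j=\mu^*-\mu_j$.

Call the epoch *good* if it is regular, all its tapes are clean, and $|\xi_j|\le L\epsilon$ for all $j$. It fails to be good with probability at most

$$T^{-1}+(mT)^{-4}+2mT(mT)^{-8}+m(mT)^{-4}\le2/T.$$

In a good epoch no arm is rejected, so there is a winner. The initial priorities satisfy $|p_j-\mu_j|\le5w+L\epsilon\le2L\epsilon$. Hence $z\ge\mu^*-3L\epsilon$. Every tested arm has initial priority at least $z$, so

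$$\Delta_j\le5L\epsilon\quad\text{for every tested arm } j.\tag{9}$$

Every side trial has a bar of at least $\mu^*-4L\epsilon$. If arm $j$ receives a $(k+1)$-th side pull, with $k\ge1$, its trial did not fail at step $k$. Therefore

$$\Delta_j\le4L\epsilon+7r(k).\tag{10}$$

Since $\sum_{k<n}r(k)\le2nw$ and $nw\ge1$, the side pulls of one arm cause regret at most $1+4nL\epsilon+14nw\le CnLw$. At most $H$ arms take side pulls, so their total regret is at most $CDLw$.

The offset $\zeta$ shifts the side pulls and changes nothing else about them. Each therefore falls in round $t$ with probability at most $2/D$. All other rounds of a good epoch go to tested arms. Using (9), $2/T\le Lw$ and $D\ge t/2$, we obtain

$$\mu^*-\mathbb E\mu_{I_t}\le CLw\le C\Big[L^{3/2}\Big(\sqrt{\frac Ht}+\frac1{\sqrt{\bar n}}\Big)+L\sigma\Big].\tag{11}$$

The rounds not covered by (11) number at most $\min\{T,2T_0\}$. For $T_0=KH$, this is at most $\sqrt{2KHT}$. Summing (11) proves the bound on $R_T$.

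In any epoch, at most two arms wait for an invitation, at a total cost of at most $W$. At most $Hn=W$ side offers are taken, each at a cost below $1$. Thus $S_T\le2\sum_{\ell=1}^JW_\ell$, which gives the bound on $S_T$.

Finally, let $\sigma=0$ and $\bar n=T$, and let the best arm lead by $\Delta$. Epochs with $8L\epsilon>\Delta$ have $D\le CHL^3/\Delta^2$. By (11), their total regret is at most $CHL^3/\Delta$.

In a good epoch with $8L\epsilon\le\Delta$, (9) shows that only the best arm is tested. By (10), any other arm $j$ receives at most $1+196L/\Delta_j^2$ side pulls. Such an epoch therefore has regret at most $CHL/\Delta$.

There are at most $\log_2T$ epochs after epoch 0. Those that are not good contribute at most $2$ in expectation, and the initial rounds contribute at most $2KH$. The total is at most $CHL^3/\Delta$. ∎

### A.4 Proof of Theorem 3

In the initial rounds arm 1 is recommended, and $\mu_1\ge c_*$. In any later round, $t>T_0$. With $\bar n=T$, the right side of (11) is then at most $C(2/\sqrt{C_1}+1/C_1)\lambda$. This is at most $\lambda$ for a sufficiently large $C_1\ge K$. Since rewards are nonnegative,

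$$\mathbb E[X_{I_t,t}\mid I_t\ne0]\ge\mathbb E\mu_{I_t}\ge\mu^*-\lambda\ge c_* .$$

The regret bound follows by summing (11) and adding $2T_0$. ∎

### A.5 Proof of Theorem 4

We prove a slightly more general statement, which is also used for Theorem 5.

Fix $1\le k\le m-1$ and $\Delta\in(0,1/4]$. Rewards are Bernoulli, and arms know their means. Choose $k$ arms as *challengers*. Independently, each is *high*, with mean $1/2+\Delta$, with probability $1/(4k)$. Otherwise it is *low*, with mean $1/2-\Delta$. All other arms have mean $1/2$ and fixed costs.

A challenger's cost may depend on whether it is high or low. Suppose that it is at most $\bar\kappa>0$ when low and at least $\kappa'\ge0$ when high.

**Lemma 3.** *Let $n=\lceil1/(512\Delta^2)\rceil$. Under this prior, every Bayes–Nash equilibrium of every mechanism satisfies*

$$\mathbb E[R_T+\alpha S_T]\ge\frac1{256}\min\Big\{kn\Delta,\ \Delta(T-n),\ \frac{(\Delta+\alpha\kappa')\,n}{\bar\kappa}\Big\}.$$

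*Proof.* Put $\tau=n/(8\bar\kappa)$. Let $G_i$ be the event that challenger $i$ is pulled at least $n$ times and waits at most $\tau$ rounds before its $n$-th pull. Call $i$ *fast* if $\mathbb P(G_i\mid i\text{ is high})\ge1/2$.

**Case 1: at least half of the challengers are fast.** Let a fast challenger that is low use its high type's strategy. The event $G_i$ depends only on its first $n-1$ rewards and on variables whose law does not depend on its type.

The Kullback–Leibler divergence between the two reward distributions is at most $16\Delta^2$. By Pinsker's inequality, the probability of $G_i$ changes by at most $\sqrt{8(n-1)\Delta^2}\le1/8$. It is therefore at least $3/8$.

Modify this strategy to refuse all requests after $\lfloor\tau\rfloor$ rounds of waiting. On $G_i$, nothing changes up to the $n$-th pull. The modified strategy earns at least

$$\frac12\cdot\frac{3n}8-\bar\kappa\tau=\frac n{16}.$$

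In equilibrium the low type earns at least as much, so it receives at least $n/16$ pulls in expectation. Each of them causes regret at least $\Delta$. The expected regret is thus at least $\frac k2\cdot\frac34\cdot\frac{n\Delta}{16}$.

**Case 2: at least half of the challengers are not fast.** For each such $i$, consider the event that $i$ is the only high arm and $G_i$ fails. Its probability is at least $\frac1{4k}(\frac12-\frac14)$. These events are disjoint, so their union has probability at least $1/32$.

On this union, one of two things happens. If the high arm receives fewer than $n$ pulls, the loss is at least $\Delta(T-n)$. Otherwise it waits for more than $\tau$ rounds. It is not pulled in those rounds, so the loss is at least $(\Delta+\alpha\kappa')\tau$. ∎

*Proof of Theorem 4.* Let $k=h-1$. By (1), at least $k$ arms have cost at most $1/k$. Take $k$ of them as challengers, keeping all costs fixed. Set $\bar\kappa=1/k$, $\alpha=0$ and $\Delta=\frac14\min\{1,\sqrt{k/T}\}$.

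Since $\Delta\ge1/(4\sqrt T)$, we have $n\le\lceil T/32\rceil\le T/2$. Since $\Delta^2\le k/(16T)$, we have $kn\Delta\ge k/(512\Delta)\ge\Delta T/32$. All three terms in Lemma 3 are therefore at least $\Delta T/32$, which proves the theorem. ∎

### A.6 Proof of Theorem 5

**Upper bound.** The designer can ignore the arms and run Exp3, whose regret for rewards in $[0,1]$ is $O(\sqrt{mT\ln m})$ [2] and is trivially at most $T$. In that case $S_T=0$. This covers the first two terms of $\Phi$, and with them the case $H>T$.

For the third term, let $H\le T$ and apply Theorem 2. Take $\bar n=T$ if $\alpha=0$. Otherwise take $\bar n=\lceil(T/(\alpha H))^{2/3}\rceil$, so that both $T/\sqrt{\bar n}$ and $\alpha H\bar n$ are at most $2(\alpha HT^2)^{1/3}$.

**Lower bound.** By Section 2.3, it suffices to bound the expected loss in Bayes–Nash equilibrium under finitely supported priors on $\mathcal M(H,\sigma)$. We use three priors. In each, all costs exceed $1/H$.

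*First prior.* Give every arm the cost $\min\{1/2,2/H\}$. The capacity then exceeds $H/2$, and Theorem 4 gives $R_T^\dagger\ge\min\{T,\sqrt{HT}\}/C$.

*Second prior.* Apply Lemma 3 with $k=m-1$. Low challengers have cost $\min\{1/2,2/H\}$, and all other arms have cost $1/2$. Set $\bar\kappa=2/H$, $\kappa'=1/2$ and

$$\Delta=\tfrac14\min\big\{1,\ \sqrt{k/T},\ (\alpha H/T)^{1/3}\big\}.$$

If $\Delta<1/(4\sqrt T)$, the first prior already gives $R_T^\dagger\ge\Delta T/C$. Otherwise, the first two terms in Lemma 3 are at least $\Delta T/32$, as before. The third is at least

$$\frac{\alpha Hn}4\ge\frac{\alpha H}{2048\Delta^2}\ge\frac{\Delta T}{32}.$$

In both cases $R_T^\dagger\ge\min\{T,\sqrt{mT},(\alpha HT^2)^{1/3}\}/C$.

*Third prior.* Give every arm the type $(1/2,1/2)$. Rewards are Bernoulli. One uniformly random arm has mean $1/2+\Delta$ and the others have mean $1/2$, where $\Delta=\min\{\sigma,\frac14,\frac14\sqrt{m/T}\}$.

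Types carry no information, so the mechanism and the equilibrium together form an ordinary bandit algorithm. We follow the argument of [2].

Let $M_i$ be the number of pulls of arm $i$. Let $\mathbb E_i$ refer to the instance in which $i$ is the better arm, and $\mathbb E_0$ to the instance in which all means are $1/2$. The divergence from the latter law to the former is at most $4\Delta^2\,\mathbb E_0M_i$. By the inequalities of Pinsker and Jensen,

$$\frac1m\sum_i\mathbb E_iM_i\le\frac Tm+T\sqrt{\frac{2\Delta^2T}m}\le0.7\,T.$$

Hence $R_T^\dagger\ge0.3\,\Delta T\ge\min\{T,\sqrt{mT},\sigma T\}/C$.

The largest of the three lower bounds is at least $\Phi/C$. ∎
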